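\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\law}{law}

\title{On Postselected Quantum Circuits and Gibbs Sampling\\ for Discrete Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
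A shallow quantum circuit can draw exact samples from any discrete graphical model of bounded degree, but its success probability may be exponentially small. We ask when a better circuit exists, and whether it can then outperform Gibbs sampling. Suppose that some circuit with light cones of size $\ell$ samples a bounded-degree model on $n$ binary variables with success probability $\delta$ and total variation error $\varepsilon$. We prove that block Gibbs sampling, started from one suitable configuration, then reaches error $\varepsilon+\eta$ in $O(\eta^{-1}\log n)$ parallel steps, with blocks of diameter $\mathrm{poly}(\ell,\log n,1/\eta)\log(e/\delta)$. The gates, the connectivity and the acceptance rule are arbitrary, and the model may have hard constraints. The dependence on $\delta$ is optimal up to logarithmic factors. On grids of any fixed dimension, quantum and classical samplers of polylogarithmic range therefore represent the same graphical models, although they are separated for general distributions. For exact constant-depth circuits that postselect on flag qubits, and models with bounded interactions, single-site Gibbs sampling mixes from every start in $(e/\delta)^{O(1)}n\log n$ updates. All results rest on a new relative entropy inequality for the outcomes of shallow quantum circuits.
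\end{abstract}

\section{Introduction}
Inference and learning in discrete graphical models rely on samples, which are usually produced by Gibbs sampling \cite{GG}. Since Gibbs sampling can be exponentially slow, it is natural to look for help from quantum processors. Piatkowski and Zoufal \cite{PZ} gave a quantum circuit that factorizes over the cliques of a model. It returns an exact sample whenever its auxiliary qubits signal success, but the probability of this event decays exponentially with the number of cliques. They left two questions open. Can this decay be avoided? And how are the obstacles to quantum sampling related to the obstacles to classical sampling?

General distributions give reason for optimism. Constant-depth quantum circuits are believed to be hard to simulate \cite{TD}, and they provably outperform constant-depth classical circuits \cite{BGK}. There is even a distribution that a quantum network samples in two rounds, while a classical network needs $\Omega(n)$ rounds to approximate it \cite{LNR}.

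In this work, we show that graphical models behave differently: \emph{a circuit with small light cones can sample a graphical model with a good success probability only if Gibbs sampling is already effective for that model}. We prove three versions of this statement.
\begin{enumerate}
\item Started from a single sample, block Gibbs sampling generates a fresh sample in $O(\log n)$ steps. The block diameter is polynomial in the light cone size and linear in $\log(1/\delta)$ (Theorem~\ref{thm:main}).
\item Started from a data set, it needs only blocks of small cardinality, even on expanders (Theorem~\ref{thm:data}).
\item For exact circuits of the kind used in \cite{PZ}, single-site Gibbs sampling from an arbitrary start is at most polynomially slower than repeating the circuit until it succeeds (Theorem~\ref{thm:exact}).
\end{enumerate}
This answers both questions for circuits with small light cones. The classical samplers in the first two results depend on stored configurations. We discuss this and other restrictions in Section~\ref{sec:limits}.

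Earlier work showed that the outcomes of shallow circuits obey expansion, Poincar\'e and concentration inequalities \cite{EH,DMRF,AM}, and that networks with bipartite quantum sources obey Finner's inequality \cite{Renou}. Such bounds exclude certain target distributions, but do not supply a classical sampler for the others. Known simulators need either the amplitudes of intermediate states \cite{BGL} or an approximate Markov property of the \emph{marginals} of the output \cite{Napp,ZLJG}. Local classical samplers \cite{FSY,FY} are known under conditions such as strong spatial mixing. A graphical model with a shallow sampler need not have Markov marginals or strong spatial mixing. For example, toggling each face of a square grid independently gives a uniformly random even subgraph. Yet the edges of a long cut satisfy a global parity constraint, and fixing all edges off a long cycle makes the cycle perfectly correlated. We use only the Markov property of the full distribution.

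The closest result on postselection is due to Fu, Jiang and Yin \cite{FJY}. They remove locally certified failures from \emph{classical} distributed algorithms with overhead $\widetilde O(\log^6n\,\log^4(1/\delta))$. Their simulation is exact and needs no stored sample. It works by resampling the random seeds, which a quantum circuit does not have. Initialization from data was analyzed under a higher-order spectral gap in \cite{KLV}.

Several ideas in our proofs are borrowed. Paying for transport with entropy dissipation comes from the theory of diffusions \cite{OV,BoGL}. Splitting a sparse random set into small components is used for entropy factorization in \cite{CLV}. A different transport from a product state, along a unitary path, gives log-Sobolev inequalities for quantum Gibbs samplers in \cite{CDL}.

\section{Problem formulation}
We first fix the models and the two kinds of samplers. Logarithms are natural, $\TV$ is the total variation distance, and $I$ is mutual information. For a set $U$ of variables, $Q_U$ is the marginal of $Q$ on $U$, and $\KL_U(Q\|R)=\KL(Q_U\|R_U)$.

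\subsection{Graphical models and block Gibbs sampling}
Let $G$ be a graph on a set $V$ of $n\ge2$ vertices, with degrees at most $\Delta\ge1$. Variable $v$ takes values in $\cX_v$, where $2\le|\cX_v|\le q$. A \emph{graphical model} is a distribution
\[
P(x)\propto\prod_{C\text{ clique of }G}\Psi_C(x_C),\qquad \Psi_C\ge0,
\]
on $\cX=\prod_v\cX_v$. It has the Markov property: given $x_{V\setminus A}$, the connected components $H$ of $A$ are independent, and the law of $x_H$ depends only on the values on the outer boundary $\partial H$. We call a distribution $R$ \emph{$a$-positive} if it has full support and $R(x_v\mid x_{V\setminus v})\ge a$ for all $v$ and $x$. The model $P$ is not assumed to be positive, except in Theorem~\ref{thm:exact}.

\begin{algorithm}[h]
\caption{Block Gibbs sampling.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE a start $X_0$ with $P(X_0)>0$, the law of a random set $W\subseteq V$, a number of steps $T$
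\FOR{$t=1,\dots,T$}
\STATE draw an independent copy $W_t$ of $W$, and let $X_t=X_{t-1}$ on $W_t$
\STATE in parallel, draw $X_t$ on each component of $V\setminus W_t$ from $P$, given its boundary
\ENDFOR
\RETURN $X_T$
\end{algorithmic}
\end{algorithm}

A classical sampler has \emph{radius} $\rho$ if the vertices hold independent random seeds and each output $x_v$ is a fixed function of the seeds within distance $\rho$ of $v$ in $G$. Like the gates of a circuit, these functions may depend on the whole model. If $X_0,W_1,\dots,W_T$ are fixed and all resampled components have diameter at most $L$ in the metric of $G$, then Algorithm~\ref{alg} has radius at most $T(L+1)$.

\subsection{Quantum samplers with postselection}
All that we use about a circuit is its product input and its light cones.

\begin{definition}[Local experiment]\label{def:exp}
An experiment consists of finite-dimensional registers $\cH_i$, a product unit vector $\psi=\bigotimes_i\psi_i$, and a projective measurement $(\Pi_x)_{x\in\cX}$. Its \emph{raw law} is $\nu(x)=\langle\psi|\Pi_x|\psi\rangle$. Each register has a \emph{cone} $B_i\subseteq V$ such that $\widehat g=\sum_xg(x)\Pi_x$ acts trivially on $\cH_i$ whenever $g$ depends only on $x_{V\setminus B_i}$. The experiment is \emph{$\ell$-local} if every cone has at most $\ell$ vertices and every vertex lies in at most $\ell$ cones, where $\ell\ge1$.
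\end{definition}

For a circuit, $\Pi_x$ is the final measurement in the Heisenberg picture. A depth-$D$ circuit of two-qubit gates with one output qubit per variable is $2^D$-local, whatever its connectivity and number of auxiliary qubits. With nearest-neighbor gates on a $d$-dimensional grid, it is $O(D^d)$-local. The connectivity of the circuit need not be related to $G$.

\begin{definition}[Postselected sampler]\label{def:sampler}
An \emph{$(\ell,\delta,\varepsilon)$-sampler} for $P$ is an $\ell$-local experiment for which some distribution $P'$ satisfies $\delta P'\le\nu$ and $\TV(P,P')\le\varepsilon$.
\end{definition}

If any rule accepts a run with probability $\delta$, then the law $P'$ of the accepted output satisfies $\delta P'\le\nu$. The rule may inspect all qubits and use unlimited computation. A sampler is \emph{flagged} if it has additional binary outputs, which count as vertices in Definition~\ref{def:exp}, and it accepts exactly when all of these flags are $0$.

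The circuit of \cite{PZ} is an example. Its one shared auxiliary qubit only selects the sign of the rotation angles and can be fixed to $|0\rangle$. What remains are commuting diagonal clique gates between Hadamard gates. This is a flagged sampler with $\varepsilon=0$, and with $\ell$ bounded in terms of $\Delta$.

Our problem is to determine which models have a sampler with small $\ell$ and large $\delta$. Throughout, we write
\[
\Lambda=\log(e/\delta),\qquad K=\ell^5\Delta^2\log(nq),\qquad r=2\ell\log n .
\]
Unless stated otherwise, $c$ and $C$ are positive absolute constants.

\section{Main Results}
The argument has two stages. We first show that the outcomes of a local experiment spread information in much the same way as independent variables do. We then turn this property into a classical sampler.

\subsection{The Entropy Inequality}
Give each register an independent exponential clock of rate one. Let $A_\theta$ be the union of the cones whose clocks have rung by time $\theta$. We regard the variables in $A_\theta$ as erased.

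\begin{theorem}[Erasure Inequality]\label{thm:erasure}
Suppose that the raw law $\nu$ of an $\ell$-local experiment is $a$-positive, and let $b=\ell\log(1/a)+2$. Let $S\subseteq V$ be a random set, independent of the clocks, with $\Pr(S\cap B_i\ne\emptyset)\le p$ for all $i$. Then, for every distribution $Q$ and every $\theta>0$,
\[
\E\KL_{S\setminus A_\theta}(Q\|\nu)\le\frac{160\,b\,p}{\theta^2}\Big(\KL(Q\|\nu)-\E\KL_{V\setminus A_\theta}(Q\|\nu)\Big).
\]
\end{theorem}
Appendix~\ref{app:erasure} contains the proof.

For a classical circuit, an inequality of this kind follows by applying Shearer's lemma \cite{CGFS} to the seeds. In the quantum case, we realize $Q$ by the vector obtained from $\psi$ by multiplying with $\sqrt{Q/\nu}$. The number of registers that this disturbs is controlled by the entropy lost under erasure. We then gradually reset the registers, and pay for the change in relative entropy by erasing a little more. The constant depends on $\log(1/a)$ only. We can therefore make any experiment positive by adding noise of rate $1/n$, at logarithmic cost.

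Theorem~\ref{thm:erasure} does not involve a graphical model. The Markov property allows us to fill in the erased holes. Call a random set $W$ \emph{$p$-sparse} if $\Pr(\dist(v,W)\le r)\le p$ for all $v$. For finite-valued random variables $(Z,X)$, where $X\in\cX$ has law $Q$, put
\[
J(Z,X)=I(Z;X)+\KL(Q\|P)+\KL(Q\|\nu)+2 .
\]

\begin{theorem}[Shearer Inequality for Graphical Models]\label{thm:shearer}
Let $P$ be a graphical model and let $\nu$ be the raw law of any $\ell$-local experiment. If $W$ is $p$-sparse with $p\ge1/n$, then every pair $(Z,X)$ satisfies
\[
\E_W\,I(Z;X_W)\le C\ell Kp\,J(Z,X).
\]
\end{theorem}
Appendix~\ref{app:shearer} contains the proof.

\subsection{The Classical Sampler}
If $\varepsilon=0$, then $\KL(P\|\nu)\le\log(1/\delta)$. By Theorem~\ref{thm:shearer}, the information $I_t$ that Algorithm~\ref{alg} retains about a start $X_0\sim P$ then obeys $I_{t+1}\le C\ell Kp\,(I_t+2\Lambda)$. The cost of postselection is multiplied by $p$, so larger blocks remove it. The next theorem shows that this conclusion survives a constant sampling error, which does not accumulate over the steps.

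\begin{theorem}[Gibbs Sampling Simulates Postselected Circuits]\label{thm:main}
Suppose that the graphical model $P$ has an $(\ell,\delta,\varepsilon)$-sampler, and let $0<\eta<1$. Run Algorithm~\ref{alg} with any $p$-sparse $W$, where
\[
\frac1n\le p\le\frac{c\,\eta^5}{\ell K\Lambda},\qquad T\ge\frac C\eta\log(1+n\log q).
\]
\begin{enumerate}
\item[(i)] If $X_0\sim P$, then $\E\,\TV\big(\law(X_T\mid X_0,W_1,\dots,W_T),P\big)\le2\varepsilon-\varepsilon^2+\eta$.
\item[(ii)] For some fixed choice of $X_0,W_1,\dots,W_T$, we have $\TV(\law(X_T),P)\le\varepsilon+\eta$.
\end{enumerate}
\end{theorem}
Appendix~\ref{app:main} contains the proof.

The algorithm uses nothing about the circuit except the numbers $\ell$ and $\delta$. In (i), the start may instead be one accepted output of the device, which adds at most $\varepsilon$ to the error. Thus, after the circuit has succeeded once, further samples can be generated classically.

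A \emph{grid model} has $V=\{1,\dots,m\}^d$, with edges between points at $\ell_\infty$-distance one. An experiment on the grid has \emph{range} $D\ge1$ if it has one register per vertex, of any dimension, whose cone lies within distance $D$ of that vertex.

\begin{corollary}[Classical Radius]\label{cor:radius}
If $P$ has an $(\ell,\delta,\varepsilon)$-sampler, then it has a classical sampler without postselection, with error $\varepsilon+\eta$ and radius
\[
O\big(\eta^{-6}\ell^7\Delta^2\log^4(nq)\,\log(e/\delta)\big).
\]
For a grid model and a sampler of range $D$, with $d,q,\eta$ fixed, radius $O(D^{d+1}\log^3n\,\log(e/\delta))$ suffices.
\end{corollary}
\begin{proof}
Let $p=c\eta^5/(\ell K\Lambda)$. If $p<1/n$, the claim holds because radius $n$ always suffices. Otherwise we use padded decompositions \cite{Bartal,FRT}: for every $L$, an $n$-point metric space has a random partition into parts of diameter at most $L$ that cuts any given ball of radius $\rho$ with probability $O(\rho\log n/L)$. Let $W$ consist of the vertices with a neighbor in another part. It is $p$-sparse for some $L=O(r\log n/p)$, and Theorem~\ref{thm:main}(ii) gives radius $T(L+1)$.

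On a grid, use \emph{shifted boxes}: $W=\{v:v_j\equiv s_j\bmod L\text{ for some }j\}$, with uniform shifts $s_j$. This set is $d(2r+1)/L$-sparse. Before applying it, merge each cube of side $D\le m$ into one variable and one register. Then $\ell,\Delta\le3^d$, and the alphabets have size at most $q^{D^d}$. We obtain $L=O(D^d\Lambda\log^2n)$ and $T=O(\log n)$. In the original units, the radius is $O(DLT)$.
\end{proof}

\section{Inference}
We now draw the consequences for the success probability, and treat two other ways of starting the chain.

\subsection{When Postselection Can Be Avoided}
Suppose that every classical sampler for $P$ with error $\varepsilon+\eta$ has radius at least $\rho$. By Corollary~\ref{cor:radius}, every $(\ell,\delta,\varepsilon)$-sampler satisfies
\[
\delta\le\exp\Big(1-\frac{c\,\eta^6\rho}{\ell^7\Delta^2\log^4(nq)}\Big).
\]
On grids, this is the only obstruction, up to polynomial changes in the parameters.

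\begin{corollary}[Characterization]
Consider a family of grid models with fixed $d$ and $q$. The following properties, each required for every fixed error $\varepsilon>0$, are equivalent.
\begin{enumerate}
\item[(a)] There are quantum samplers with $\ell$ and $\log(1/\delta)$ polylogarithmic in $n$.
\item[(b)] Algorithm~\ref{alg} with shifted boxes of polylogarithmic side length forgets a start $X_0\sim P$ in $O(\log n)$ steps, with the error measured as in Theorem~\ref{thm:main}(i).
\item[(c)] There are classical samplers of polylogarithmic radius.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorem~\ref{thm:main}(i) gives (a)$\Rightarrow$(b). Fixing a good start and good shifts gives (b)$\Rightarrow$(c). After discretizing its seeds, a classical sampler of radius $\rho$ is a $(2\rho+1)^d$-local experiment with $\delta=1$. Hence (c)$\Rightarrow$(a).
\end{proof}

\subsection{Starting from Data}
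On an expander, a block of small diameter can contain all vertices. Blocks of small \emph{cardinality} suffice on every graph of small degree if the chain is started from a data set, as is common in parameter learning.

\begin{theorem}[Small Blocks]\label{thm:data}
Suppose that $P$ has an $(\ell,\delta,\varepsilon)$-sampler, and let $0<\eta<1$. There is a random set $W$, for which all components of $V\setminus W$ have $O(\ell\log(nK))$ vertices, with the following property. Let $\mathcal D$ consist of at least $\exp(CK\Lambda/\eta)$ independent samples from $P$. Start Algorithm~\ref{alg} from a uniformly chosen entry of $\mathcal D$ and run it for $T\ge CK\log(nq)/\eta$ steps. Then
\[
\E_{\mathcal D}\,\TV\big(\law(X_T\mid\mathcal D),P\big)\le\varepsilon+\eta .
\]
\end{theorem}
Appendix~\ref{app:data} contains the proof.

The data set can be reused for any number of samples. If $q$ and $\eta$ are fixed and $\ell$, $\Delta$ and $\Lambda$ are polylogarithmic, then storage and time are quasi-polynomial. This includes circuits of depth $O(\log\log n)$ with arbitrary connectivity.

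\subsection{Starting Anywhere}
For exact flagged samplers, neither stored samples nor blocks are needed. The \emph{single-site Gibbs sampler} repeatedly resamples one uniformly chosen variable. For functions $f\ge0$ and $u$ on $\cX$, define
\[
\Ent_Af=\E_P\Big[f\log\frac f{\E_P[f\mid x_{V\setminus A}]}\Big],\quad
\Var_Au=\E_P\big(u-\E_P[u\mid x_{V\setminus A}]\big)^2,\quad
\cE(u)=\sum_v\Var_{\{v\}}u .
\]

\begin{theorem}[Success Probability Bounds the Mixing Time]\label{thm:exact}
Suppose that an $a$-positive graphical model $P$ has a flagged $(\ell,\delta,0)$-sampler. There is a constant $C=C(\ell,\Delta,a)$ such that
\[
\Ent_V(u^2)\le(e/\delta)^C\,\cE(u)\qquad\text{for all }u .
\]
Moreover, for $0<\eta<1$ and from every start, the single-site Gibbs sampler is within total variation distance $\eta$ of $P$ after $(e/\delta)^C\,n\log(n/\eta)$ updates.
\end{theorem}
Appendix~\ref{app:exact} contains the proof.

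In particular, on models with bounded degrees and interactions for which Gibbs sampling needs $e^{\Omega(n)}$ updates, every exact flagged circuit of constant depth has $\delta=e^{-\Omega(n)}$. There, the circuit of \cite{PZ} is optimal in its class up to the constant in the exponent.

\section{Limitations}\label{sec:limits}
Several features of the results are necessary. Let $P$ be uniform on the two constant binary strings on a path. Tossing fair coins and accepting when they agree is a $(1,2^{1-n},0)$-sampler. A classical sampler of radius below $(n-1)/2$ makes the endpoints independent and has error at least $1/4$. The linear dependence on $\log(1/\delta)$ in Corollary~\ref{cor:radius} is thus optimal up to logarithmic factors.

Now give the two strings weights $1-\varepsilon$ and $\varepsilon$. A constant output is a $(1,1,\varepsilon)$-sampler, while Algorithm~\ref{alg} never moves if $W\neq\emptyset$. So Theorem~\ref{thm:main} cannot hold for every start, and its errors $2\varepsilon$ and $\varepsilon$ are correct to first order.

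A power of $1/\delta$ is needed in Theorem~\ref{thm:exact}. For the low-temperature Ising model on a bounded-degree expander, the circuit of \cite{PZ} has $\delta=e^{-O(n)}$ and Gibbs sampling needs $e^{\Omega(n)}$ updates. Finally, the separation in \cite[Theorem 2]{LNR} shows that Corollary~\ref{cor:radius} fails without the Markov property.

Other restrictions leave room for quantum advantage. Theorems~\ref{thm:main} and \ref{thm:data} do not say how to find the first sample. We do not know whether it can be computed efficiently from a description of the circuit. Theorem~\ref{thm:main} bounds locality, and a block update may take time exponential in the size of the block. The bounds depend on the cardinality of the cones, so they are vacuous once the cones cover the system. This happens with global feed-forward or amplitude amplification. We have not optimized the exponents of $\ell$, $\log n$ and $\eta$.

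\section{Conclusion}
For graphical models, shallow quantum sampling and Gibbs sampling face the same obstacles. A circuit with small light cones that succeeds with probability $\delta$ certifies that block Gibbs sampling decorrelates at a length scale proportional to $\log(1/\delta)$. On grids, the exponential cost of postselection can be avoided at polylogarithmic range precisely for the models that have local classical samplers. A large quantum advantage for this model class must therefore come from large light cones, from faster block updates, or from finding the first sample.

\appendix

\section{Proof of Theorem~\ref{thm:erasure}}\label{app:erasure}
Let $N_i=1-|\psi_i\rangle\langle\psi_i|$, acting on register $i$. For distributions $Q$ and $R$ that will be clear from the context, put
\[
L_i(U)=\KL_U(Q\|R)-\KL_{U\setminus B_i}(Q\|R)\ge0 .
\]
This vanishes if $B_i\cap U=\emptyset$. Since every cone is erased at rate one,
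\begin{equation}\label{eq:diss}
\frac{d}{d\vartheta}\,\E\KL_{S\setminus A_\vartheta}(Q\|R)=-\sum_i\E L_i(S\setminus A_\vartheta).
\end{equation}

\begin{lemma}[Transport]\label{lem:transport}
Consider an $\ell$-local experiment in which $(\Pi_x)$ may be any POVM. Let the states $\sigma$ and $\sigma'$ have outcome laws $Q$ and $R$. Suppose that $R$ is $a$-positive, and let $b=\ell\log(1/a)+2$. Then, for all $S\subseteq V$ and $\theta>0$,
\[
\E\KL_{S\setminus A_\theta}(Q\|R)\le\frac{40\,b}\theta\sum_{i:\,B_i\cap S\ne\emptyset}\Tr[(\sigma+\sigma')N_i].
\]
\end{lemma}
\begin{proof}
Let $\cR_i$ be the channel that resets register $i$ to $\psi_i$. For a state $\omega$ and $s\in[0,1]$, define
\[
\omega_s=\prod_i\big((1-s)\,\mathrm{id}+s\cR_i\big)(\omega),\qquad k_i=\Tr\omega N_i .
\]
Thus $\omega_0=\omega$ and $\omega_1=|\psi\rangle\langle\psi|$. Let $\mu_s$ and $\mu_s^i$ be the outcome laws of $\omega_s$ and $\cR_i(\omega_s)$. They have the same marginal on $V\setminus B_i$. For $0<s<1$, the definition of $\omega_s$ gives
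\begin{equation}\label{eq:flow}
\partial_s\mu_s=\frac1{1-s}\sum_i(\mu^i_s-\mu_s),\qquad \mu^i_s\le\frac{\mu_s}s .
\end{equation}
Write $E_i=1-N_i$. We have $\cR_i(\omega_s)\ge E_i\omega_sE_i$. Cauchy--Schwarz therefore gives $\sqrt{\mu_s(x)\mu^i_s(x)}\ge|\Tr(\omega_s\Pi_xE_i)|$. Summing over $x$ yields
\begin{equation}\label{eq:hell}
\sum_x\Big(\sqrt{\mu^i_s(x)}-\sqrt{\mu_s(x)}\Big)^2\le2\Tr\omega_sN_i=2(1-s)k_i .
\end{equation}

Fix $U\subseteq S$. The support of $\mu_s$ is the same for all $s\in(0,1)$. On it, define
\[
u_i(x)=\log\frac{\mu_s(x_{U\cap B_i}\mid x_{U\setminus B_i})}{R(x_{U\cap B_i}\mid x_{U\setminus B_i})}.
\]
The denominator is at least $a^\ell$, so $u_i\le b-2$. Also $\E_{\mu_s}e^{-u_i}\le1$ and $\E_{\mu_s}u_i=L_i(U)$, where $L_i$ refers to the pair $(\mu_s,R)$. For real $u\le b-2$ we have $u^2\le b(u-1+e^{-u})$. This follows from $e^{-u}\ge1-u+u^2/2$ when $u\le0$, and from $e^{-u}\ge(2-u)/(2+u)$ when $u\ge0$. Hence
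\begin{equation}\label{eq:second}
\E_{\mu_s}u_i^2\le b\,L_i(U).
\end{equation}
Functions of $x_{U\setminus B_i}$ integrate to zero against $\mu_s^i-\mu_s$. By \eqref{eq:flow},
\[
\partial_s\KL_U(\mu_s\|R)=\frac1{1-s}\sum_i\sum_x\big(\mu^i_s(x)-\mu_s(x)\big)u_i(x).
\]
Factor $\mu_s^i-\mu_s$ as a difference of squares, and note that $(\sqrt{\mu^i_s}+\sqrt{\mu_s})^2\le4\mu_s/s$. Cauchy--Schwarz, \eqref{eq:hell} and \eqref{eq:second} give
\[
|\partial_s\KL_U(\mu_s\|R)|\le\sum_i\sqrt{\frac{8b\,k_iL_i(U)}{s(1-s)}} .
\]

Substitute $s=\sin^2\tau$ and let $\Phi(\tau,\vartheta)=\E\KL_{S\setminus A_\vartheta}(\mu_s\|R)$. Let $k$ be the sum of $k_i$ over the cones that meet $S$. For any $\alpha>0$, the AM--GM inequality and \eqref{eq:diss} imply
\[
|\partial_\tau\Phi|\le\sum_i\E\sqrt{32b\,k_iL_i(S\setminus A_\vartheta)}\le-\alpha\,\partial_\vartheta\Phi+\frac{8bk}\alpha .
\]
Let $\tau$ cross $[0,\pi/2]$ at unit speed, in either direction, while $\vartheta$ grows at speed $\alpha=\theta/\pi$. The function $\Phi$ is continuous at the endpoints. So $\vartheta$ grows by $\theta/2$, and $\Phi$ grows by at most $4\pi^2bk/\theta\le40bk/\theta$.

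Start at the state $\sigma'$ with $\vartheta=0$, where $\Phi=0$. Move to $|\psi\rangle\langle\psi|$ along the path for $\omega=\sigma'$, and then backwards along the path for $\omega=\sigma$. We end at $\sigma$ with $\vartheta=\theta$, which proves the claim.
\end{proof}

\begin{lemma}[Lifting]\label{lem:lift}
Let the unit vector $\chi$ have an outcome law $R$ of full support under the projective measurement $(\Pi_x)$. For a distribution $Q$, put $f_U=Q_U/R_U$ and $\varphi_U=\widehat{f}_U^{\,1/2}\chi$. Then $\varphi_U$ has outcome law $f_UR$, whose marginal on $U$ is $Q_U$, and
\[
\|N_i\varphi_U\|\le\sqrt{L_i(U)}+\big\|\widehat f_{U\setminus B_i}^{\,1/2}N_i\chi\big\| .
\]
\end{lemma}
\begin{proof}
The first claim holds because the measurement is projective. For the same reason,
\[
\|\varphi_U-\varphi_{U\setminus B_i}\|^2=\E_R\Big(\sqrt{f_U}-\sqrt{f_{U\setminus B_i}}\Big)^2\le\KL(f_UR\,\|\,f_{U\setminus B_i}R)=L_i(U).
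\]
Here we bounded the squared Hellinger distance by the relative entropy. It remains to note that $N_i$ is a projector that commutes with $\widehat f_{U\setminus B_i}$.
\end{proof}

To prove the theorem, take $\chi=\psi$ and $R=\nu$. Since $N_i\psi=0$, Lemma~\ref{lem:lift} gives $\|N_i\varphi_U\|^2\le L_i(U)$. Let $F(\vartheta)=\E\KL_{V\setminus A_\vartheta}(Q\|\nu)$. Fix $\vartheta\le\theta/2$, and condition on $S$ and on $U=V\setminus A_\vartheta$. Apply Lemma~\ref{lem:transport} to the states $\varphi_U$ and $\psi$ and the set $S\cap U$, with fresh clocks run for time $\theta/2$. The total erasure time is at most $\theta$, and $S$ is independent of $U$. By data processing and \eqref{eq:diss},
\[
\E\KL_{S\setminus A_\theta}(Q\|\nu)\le\frac{80b}\theta\,p\sum_i\E L_i(U)=-\frac{80bp}\theta F'(\vartheta).
\]
Average over $\vartheta\in[0,\theta/2]$ and use $F(\theta/2)\ge F(\theta)$. \hfill$\blacksquare$

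\section{Proof of Theorem~\ref{thm:shearer}}\label{app:shearer}
\paragraph{The erased components are small.}
Call two registers adjacent if their cones intersect or are joined by an edge of $G$. This graph has degrees at most $\Gamma=\ell^2(\Delta+1)$. A vertex in such a graph lies in at most $(e\Gamma)^{j-1}$ connected sets of size $j$ \cite{BCKL}. Let $H(v)$ be the component of $v$ in $A_\theta$, empty if $v\notin A_\theta$. If $|H(v)|>\ell k$, then the clocks have rung in a connected set of $\lfloor k\rfloor+1$ registers, one of whose cones contains $v$. Each clock has rung with probability at most $\theta$. So, if $e\Gamma\theta\le1$ and $k\ge0$,
\begin{equation}\label{eq:perc}
\Pr\big(|H(v)|>\ell k\big)\le(e\Gamma\theta)^k .
\end{equation}
Set $\theta_0=1/(e^2\Gamma)$ and $A=A_{\theta_0}$. Call $A$ \emph{good} if all its components have at most $r$ vertices. By \eqref{eq:perc}, this fails with probability at most $1/n\le p$.

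\paragraph{Smoothing.}
Replace each output, independently with probability $1/n$, by a uniform symbol. The resulting law $\tilde\nu$ is $1/(nq)$-positive, and $\tilde\nu\ge(1-1/n)^n\nu\ge\nu/4$. It is again the raw law of an $\ell$-local experiment. Indeed, the purified coin for $v$ can be added to a register whose cone contains $v$. (If there is none, we add a register with cone $\{v\}$ at the outset.) For $\tilde\nu$, the constant of Theorem~\ref{thm:erasure} satisfies $160b/\theta_0^2\le c_0K$ with an absolute constant $c_0$.

Let $Q^z=\law(X\mid Z=z)$, and assume that $J=J(Z,X)$ is finite. For every distribution $R$ and every $U$,
\begin{equation}\label{eq:golden}
\E\KL_U(Q^Z\|R)=I(Z;X_U)+\KL_U(Q\|R).
\end{equation}
Hence $\E\KL(Q^Z\|\tilde\nu)\le J$ and $\E\KL(Q^Z\|P)\le J$. The set $S=\{v:\dist(v,W)\le r\}$ meets a given cone with probability at most $\ell p$. Applying Theorem~\ref{thm:erasure} to each $Q^z$ and using \eqref{eq:golden}, we get
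\begin{equation}\label{eq:holes}
\E_{W,A}\,I(Z;X_{S\setminus A})\le c_0K\ell p\,J .
\end{equation}

\paragraph{Filling the holes.}
Fix a good $A$ with components $H_1,H_2,\dots$, and define
\[
d_j=\E\KL\Big(\law\big(X_{H_j}\mid Z,X_{V\setminus A},X_{H_1},\dots,X_{H_{j-1}}\big)\,\Big\|\,P_{H_j}(\cdot\mid X_{\partial H_j})\Big).
\]
By the chain rule and the Markov property, $\sum_jd_j\le\E\KL(Q^Z\|P)\le J$.

To reveal $X_W$, first reveal $X_{S\setminus A}$, and then reveal in order the components that meet $W$. If $H_j$ meets $W$, then $\partial H_j\subseteq S\setminus A$. So $P_{H_j}(\cdot\mid X_{\partial H_j})$ is a function of the variables revealed before $H_j$. By the conditional form of \eqref{eq:golden} and convexity of relative entropy, revealing $H_j$ adds at most $d_j$ to the information about $Z$. Thus
\[
I(Z;X_W)\le I(Z;X_{S\setminus A})+\sum_{j:\,H_j\cap W\ne\emptyset}d_j .
\]
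Each $H_j$ meets $W$ with probability at most $p$, and $d_j$ does not depend on $W$. If $A$ is not good, we use $I(Z;X_W)\le J$. With \eqref{eq:holes}, this gives $\E_WI(Z;X_W)\le(c_0K\ell+2)\,pJ$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Run Algorithm~\ref{alg} from $X_0\sim P$, so that $X_t\sim P$ for all $t$. Define
\[
Z_t=(X_0,W_1,\dots,W_t),\qquad \iota_t=\log\frac{\Pr(X_t\mid Z_t)}{P(X_t)},\qquad g=\min\{1,P'/P\},
\]
with $P'$ as in Definition~\ref{def:sampler}. Then $\E g(X_t)\ge1-\varepsilon$ and $gP\le\nu/\delta$. We track the information density $\iota_t$ itself, because its mean can be dominated by the part of $P$ that the circuit misses.

\begin{lemma}[Decay of Information]\label{lem:decay}
Let $s,\zeta\in(0,1)$. Suppose that $\E_WI(Z;X_W)\le(1-s)J(Z,X)$ for all $(Z,X)$. Put $M=18\Lambda/(s\zeta)$ and $T_0=\lceil4\log(1+n\log q)/(s\zeta)\rceil$. Then some $t<T_0$ satisfies
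\[
\E\big[g(X_t)\mathbf 1\{\iota_t\le M\}\big]\ge1-\varepsilon-\zeta .
\]
\end{lemma}
\begin{proof}
Fix $t$. Write $(Z,X,W)=(Z_t,X_t,W_{t+1})$ and $\mu=\law(Z,X)$. Since the update draws from a conditional law of $P$,
\[
\iota_{t+1}=\log\frac{\mu(X_W\mid Z)}{P_W(X_W)} .
\]
Summing over the values of $X$ shows that $\E e^{-\iota_{t+1}}\le1$ and $\E e^{\iota_{t+1}-\iota_t}\le1$. With $y^+=\max\{y,0\}\le e^y$, this gives
\begin{equation}\label{eq:mart}
\E(-\iota_{t+1})^+\le1,\qquad\E(\iota_{t+1}-\iota_t)^+\le1 .
\end{equation}

Consider a weight $0\le w(z,x)\le g(x)$ with mean $m>0$. Mark quantities computed under $\mu^w=w\mu/m$ with a superscript $w$. The marginals satisfy $\mu^w_Z\le\mu_Z/m$, $\mu^w_X\le P/m$ and $\mu^w_X\le\nu/(\delta m)$. Moreover,
\[
I^w(Z;X)+\KL(\mu^w_X\|P)\le\KL(\mu^w\|\mu_Z\otimes P)\le\E^w\iota_t+\log(1/m).
\]
It follows that
\begin{equation}\label{eq:tilt}
J^w(Z,X)\le\E^w\iota_t+2\Lambda+2\log(1/m).
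\end{equation}
For fixed $W$, nonnegativity of relative entropy and the bounds on the marginals give
\[
\E^w\iota_{t+1}\le\KL\big(\mu^w_{Z,X_W}\|\mu_Z\otimes P_W\big)\le I^w(Z;X_W)+2\log(1/m).
\]
Average over $W$, apply the hypothesis and \eqref{eq:tilt}, and multiply by $m$. Using $m\log(1/m)\le1/e$, \eqref{eq:mart} and $\Lambda\ge1$, we obtain
\begin{equation}\label{eq:weighted}
\E[w\,\iota_{t+1}^+]\le(1-s)\,\E[w\,\iota_t]+5\Lambda .
\end{equation}
This also holds when $m=0$.

Let $G_t=g(X_t)\mathbf 1\{\iota_t>M\}$. The choice $w=G_tM/\iota_t$ in \eqref{eq:weighted} gives
\[
s\,\E G_t\le\frac{5\Lambda}M+\E\big[G_t\,(1-\iota_{t+1}^+/\iota_t)\big].
\]
Introduce the potential $Y_t=\log\max\{1,2\iota_t/M\}$. On the event $\iota_t>M$, the bound $\log y\ge1-1/y$ yields $Y_t-Y_{t+1}\ge\min\{1-\iota_{t+1}^+/\iota_t,\,1/2\}$. Therefore
\[
s\,\E G_t\le\frac{5\Lambda}M+2\,\E(Y_t-Y_{t+1})^+ .
\]
The potential is a nondecreasing $(2/M)$-Lipschitz function of $\iota_t$. So $\E(Y_{t+1}-Y_t)^+\le2/M$ by \eqref{eq:mart}. Also $\iota_0\ge0$ and $\E\iota_0\le n\log q$, whence $\E Y_0\le\log(1+n\log q)$. Since $Y_t\ge0$, telescoping gives
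\[
\frac s{T_0}\sum_{t<T_0}\E G_t\le\frac{5\Lambda+4}M+\frac{2\log(1+n\log q)}{T_0}\le s\zeta .
\]
Thus $\E G_t\le\zeta$ for some $t<T_0$.
\end{proof}

We may assume $\varepsilon+\eta<1$, as both claims are trivial otherwise. If $c$ is small enough, Theorem~\ref{thm:shearer} gives $\E_WI(Z;X_W)\le\kappa J(Z,X)$ with $\kappa\Lambda\le\eta^5/19200$. Apply Lemma~\ref{lem:decay} with $s=1/2$ and $\zeta=\eta/4$, so that $M=144\Lambda/\eta$. For the resulting $t$, take $w=g(X_t)\mathbf 1\{\iota_t\le M\}$. Its mean satisfies $m\ge1-\varepsilon-\eta/4\ge3\eta/4$. By \eqref{eq:tilt}, $J^w\le150\Lambda/\eta$.

We perform one more step, with $W=W_{t+1}$. Put $m_z=\E[w\mid Z_t=z]$ and
\[
\tau(z,W)=\TV\big(\mu^w(X_W\in\cdot\mid z),\ \mu^w(X_W\in\cdot)\big),
\]
with $\tau=0$ if $m_z=0$. Pinsker's and Jensen's inequalities give
\begin{equation}\label{eq:tau}
\E[m_{Z_t}\tau]\le\sqrt{\kappa J^w/2}\le\eta^2/16 .
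\end{equation}
We have $\mu(x_W\mid z)\ge m_z\,\mu^w(x_W\mid z)$ and $P_W(x_W)\ge m\,\mu^w(x_W)$. Comparing the common mass of these two distributions yields
\begin{equation}\label{eq:overlap}
1-\TV\big(\law(X_{t+1}\mid z,W),P\big)\ge\min\{m_z,m\}\,\big(1-\tau(z,W)\big).
\end{equation}
The right side is at least $m\,m_z-m_z\tau$. Its mean is therefore at least $m^2-\eta^2/16\ge(1-\varepsilon)^2-\eta$. This is (i) at time $t+1$.

By \eqref{eq:tau} and Markov's inequality, $\E[m_{Z_t}\mathbf 1\{\tau\le\eta/4\}]\ge m-\eta/4>0$. So some pair $(z,W)$ has $\tau\le\eta/4$ and $m_z\ge m-\eta/4$. For this pair, the right side of \eqref{eq:overlap} is at least $m-\eta/2\ge1-\varepsilon-\eta$. This is (ii) at time $t+1$. Further steps preserve $P$ and cannot increase the distance to it. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:data}}\label{app:data}
Keep $A$, $\tilde\nu$ and $c_0$ from Appendix~\ref{app:shearer}, and let $s=1/(2c_0K+2)$. Theorem~\ref{thm:erasure} with $S=V$ and $p=1$ rearranges to
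\[
\E\KL_{V\setminus A}(Q\|\tilde\nu)\le(1-2s)\KL(Q\|\tilde\nu).
\]
By \eqref{eq:golden}, $\E_AI(Z;X_{V\setminus A})\le(1-2s)J(Z,X)$. Set $W=V\setminus A$ if all components of $A$ have at most $\ell\log(n/s)$ vertices, and $W=V$ otherwise. By \eqref{eq:perc}, the second case has probability at most $s$. Hence Lemma~\ref{lem:decay} applies. Let $t$ and $M$ be given by that lemma for $\zeta=\eta/2$.

We finish with a soft covering argument \cite{Wyner}. Define
\[
h(z,x)=g(x)\,e^{\iota_t(z,x)}\,\mathbf 1\{\iota_t(z,x)\le M\},\qquad\bar h(x)=\E h(Z_t,x).
\]
Then $0\le h\le e^M$, $\bar h\le1$ and $\E_P\bar h\ge1-\varepsilon-\eta/2$. Let $Z^1,\dots,Z^k$ be independent copies of $Z_t$, and put $h_k(x)=k^{-1}\sum_jh(Z^j,x)$. The mixture $k^{-1}\sum_j\law(X_t\mid Z_t=Z^j)$ dominates $h_kP$. Its distance from $P$ is therefore at most $1-\E_P\bar h+\E_P|h_k-\bar h|$.

For each $x$, the variance of $h_k(x)$ is at most $e^M/k$. So the expected distance is at most $\varepsilon+\eta/2+\sqrt{e^M/k}$. This is at most $\varepsilon+\eta$ for $k\ge4e^M/\eta^2$, and $M=O(K\Lambda/\eta)$. The starting points of the $Z^j$ form the data set. Averaging over the sets $W_1,\dots,W_t$ and running further steps cannot increase the expected distance. \hfill$\blacksquare$

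\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}
In this section, $C$ may change from line to line and depends only on $\ell,\Delta,a$. The constant $C_\lambda$ may also depend on $\lambda$. Note that $|\cX_v|\le1/a$. Let $O_j$ be the projector onto the event that flag $j$ equals $1$, and put
\[
\chi=\delta^{-1/2}\prod_j(1-O_j)\,\psi,\qquad N=\sum_iN_i .
\]
The vector $\chi$ has outcome law $P$ on $V$.

\paragraph{Step 1: postselection disturbs few registers.}
We claim that, for every $\lambda>0$,
\begin{equation}\label{eq:moment}
\log\langle\chi|e^{\lambda N}|\chi\rangle\le C_\lambda\Lambda .
\end{equation}
By Jensen's inequality, this also gives $\langle\chi|N|\chi\rangle\le C\Lambda$.

The projectors $O_j$ commute, and each acts on at most $\ell$ registers. Call two flags adjacent if they lie in a common cone. This graph has degrees below $\ell^2$, so it is $\ell^2$-colorable. Let $\beta_j=\|O_j\psi\|^2$. Flags of one color are independent, so $\prod(1-\beta_j)\ge\delta$ within each color. Hence $\sum_j\beta_j\le\ell^2\Lambda$.

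Call $j$ heavy if $\beta_j>\beta_*$, for a constant $\beta_*$ chosen below, and light otherwise. The product $O^{\rm h}$ of $1-O_j$ over the heavy flags acts on at most $\ell^3\Lambda/\beta_*$ registers. Therefore
\[
\|e^{\lambda N/2}O^{\rm h}e^{-\lambda N/2}\|^2\le e^{\lambda\ell^3\Lambda/\beta_*}.
\]
For the light flags, write $O_S=\prod_{j\in S}O_j$ and expand
\begin{equation}\label{eq:expand}
\Big\|e^{\lambda N/2}\prod_{j\text{ light}}(1-O_j)\psi\Big\|^2=\sum_{S,S'}(-1)^{|S|+|S'|}\langle O_S\psi|e^{\lambda N}|O_{S'}\psi\rangle .
\end{equation}
Each term factorizes over the components of $S\cup S'$, since $\psi$ and $e^{\lambda N}$ are tensor products and $e^{\lambda N_i}\psi_i=\psi_i$.

Suppose that $S\cup S'$ is connected and has $k\ge1$ elements, and let $\beta$ be its largest $\beta_j$. Restricting $S$ to its most frequent color gives $\|O_S\psi\|^2\le\beta^{\lceil|S|/\ell^2\rceil}$, and likewise for $S'$. If $S$ or $S'$ is empty, the inner product equals $\|O_{S\cup S'}\psi\|^2$. Otherwise its modulus is at most $e^{\lambda\ell k}\|O_S\psi\|\|O_{S'}\psi\|$. In both cases it is at most $e^{\lambda\ell k}\beta^{\max\{1,k/(2\ell^2)\}}$.

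A set of size $k$ can be written as $S\cup S'$ in $3^k$ ways, and a flag lies in at most $(e\ell^2)^k$ connected sets of size $k$. Bound the sum over families of components by a product over all connected sets, and use $1+y\le e^y$. This shows that \eqref{eq:expand} is at most
\[
\exp\Big(\sum_j\beta_j\sum_{k\ge1}\big(3\ell^2e^{1+\lambda\ell}\big)^k\,\beta_*^{(k/(2\ell^2)-1)^+}\Big).
\]
The inner series converges if $\beta_*=\beta_*(\ell,\lambda)$ is small enough. Including the heavy flags and the normalization $1/\delta$ proves \eqref{eq:moment}. From now on we ignore the flags and intersect all cones with $V$.

\paragraph{Step 2: from blocks to single sites.}
Let $B_i^+$ be the $(\Delta+1)$-neighborhood of $B_i$, and define $A^+_\vartheta$ from these larger cones. Their locality is bounded in terms of $\ell$ and $\Delta$. There is a constant $\theta=\theta(\ell,\Delta,a)\in(0,1]$ such that, for $\vartheta\le3\theta$ and $A\in\{A_\vartheta,A^+_\vartheta\}$,
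\begin{equation}\label{eq:blocks}
\E\Ent_A(u^2)+\E\Var_Au\le C\,\cE(u).
\end{equation}
Indeed, the components $H$ of $A$ are conditionally independent, so both functionals are subadditive over them. Given its boundary, every configuration of $H$ has probability in $[a^{|H|},1]$. By the Holley--Stroock lemma \cite[Section 5.1]{BaGL}, a change of density worsens log-Sobolev and Poincar\'e constants by at most the ratio of its maximum to its minimum. Comparison with the uniform product measure thus gives
\[
\Ent_H(u^2)+\Var_Hu\le Ca^{-|H|}\sum_{v\in H}\Var_{\{v\}}u .
\]
Finally, \eqref{eq:perc} shows that $\E a^{-|H(v)|}\le C$ if $\theta$ is small enough.

\paragraph{Step 3: a log-Sobolev inequality with defect $\Lambda$.}
Let $u\ge0$ with $\E_Pu^2=1$. Put $Q=u^2P$ and $F(\vartheta)=\E\KL_{V\setminus A_\vartheta}(Q\|P)$. Then $F(0)=\Ent_V(u^2)$, and $F(0)-F(3\theta)\le C\cE(u)$ by \eqref{eq:blocks}.

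Draw $\vartheta$ uniformly from $[\theta,2\theta]$. Let $\cA$ be the set of registers whose clocks have rung by time $\vartheta$, and let $U=V\setminus A_\vartheta$. Take $\varphi_U$ from Lemma~\ref{lem:lift} with $R=P$, and put $\sigma=\E|\varphi_U\rangle\langle\varphi_U|$. Given $\vartheta$, the set $U\setminus B_i$ is distributed as $U$ conditioned on $i\in\cA$. This event has probability at least $\theta/2$. With $N_\cA=\sum_{i\in\cA}N_i$, Lemma~\ref{lem:lift} and \eqref{eq:diss} give
\[
\Tr\sigma N\le\frac2\theta\big(F(\theta)-F(2\theta)\big)+\frac4\theta\,\E\langle\chi|\widehat f_UN_\cA|\chi\rangle .
\]
For fixed $\cA$, the observable $N_\cA$ commutes with the measurement of $x_U$. The two therefore have a joint distribution in the state $\chi$. The classical inequality $\E[fY]\le\E[f\log f]+\log\E e^Y$ for a density $f$, together with \eqref{eq:moment}, gives
\[
\lambda\langle\chi|\widehat f_UN_\cA|\chi\rangle\le F(0)+C_\lambda\Lambda .
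\]
Consequently, with $C$ independent of $\lambda$,
\[
\Tr\sigma N\le C\cE(u)+\frac C\lambda F(0)+C_\lambda\Lambda .
\]
Next apply Lemma~\ref{lem:transport} to $\varphi_U$ and $\chi$ on the set $U$, with fresh clocks run for time $\theta$, and average over $U$. This gives $F(3\theta)\le C(\Tr\sigma N+\Lambda)$. Hence
\[
F(0)\le C\cE(u)+\frac C\lambda F(0)+C_\lambda\Lambda .
\]
Choosing $\lambda=2C$ and rearranging, we conclude that
\begin{equation}\label{eq:defect}
\Ent_V(u^2)+\Tr\sigma N\le C\big(\cE(u)+\Lambda\big).
\end{equation}

\paragraph{Step 4: the spectral gap.}
Let $\gamma>0$ be the minimum of $\cE(h)/\Var_Vh$ over nonconstant $h$. We show that $\gamma\ge e^{-C\Lambda}$, and may assume $\gamma\le1$. Take a mean-zero eigenfunction $h$ for $\gamma$. Choose its sign so that $\Omega=\{h>0\}$ has $P(\Omega)\le1/2$. The bilinear form of $\cE$ satisfies $\cE(h^+)\le\cE(h,h^+)=\gamma\,\E_P(h^+)^2$. So $u=h^+/\|h^+\|_{L^2(P)}$ has $\cE(u)\le\gamma$. By \eqref{eq:defect}, the state $\sigma$ built from $u$ has $\Tr\sigma N\le C\Lambda$.

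Consider three Markov kernels that preserve $P$:
\begin{itemize}
\item $\mathsf K_1$ resamples $A_\vartheta$, with $\vartheta$ as in Step 3. The outcome law of $\sigma$ is $Q\mathsf K_1$.
\item $\mathsf K_2$ resamples, one after another, the classes of a proper $(\Delta+1)$-coloring of $G$.
\item $\mathsf K_3$ resamples $A^+_\theta$.
\end{itemize}
The entry $\mathsf K_2(x,y)$ is a product of $n$ conditional probabilities in $[a,1]$. Changing $y_v$ affects at most $\Delta+1$ of them. Hence $R=Q\mathsf K_1\mathsf K_2$ is $a^{\Delta+2}$-positive. Measuring and then applying $\mathsf K_2$ is a POVM with cones $B_i^+$. Under this POVM, $\chi$ has law $P$ and $\sigma$ has law $R$. Convexity and Lemma~\ref{lem:transport}, now with $R$ as the reference, give
\[
\KL(P\|R\mathsf K_3)\le\E\KL_{V\setminus A^+_\theta}(P\|R)\le C\Lambda .
\]

Let $X\sim P$, and obtain $Y$ from $X$ by applying $\mathsf K_1\mathsf K_2\mathsf K_3$. This takes $\Delta+3$ stationary steps. A step that resamples $A$ changes $u$ by $2\E\Var_Au$ in mean square. This is at most $C\cE(u)$, by \eqref{eq:blocks} or by conditional independence within a color class. Since $u$ vanishes outside $\Omega$,
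\[
R\mathsf K_3(\Omega^c)=\E\big[u(X)^2\mathbf 1\{Y\notin\Omega\}\big]\le\E\big(u(X)-u(Y)\big)^2\le C\gamma .
\]
On the other hand, $P(\Omega^c)\ge1/2$. Data processing to the event $\Omega$ gives
\[
\KL(P\|R\mathsf K_3)\ge\frac12\log\frac1{C\gamma}-\log2 .
\]
Comparing the two bounds yields $\gamma\ge e^{-C\Lambda}$.

\paragraph{Step 5: conclusion.}
Since $\cE(|u|)\le\cE(u)$, \eqref{eq:defect} gives $\Ent_V(u^2)\le C\cE(u)+C\Lambda\,\E_Pu^2$ for all real $u$. Rothaus's lemma \cite[Section 5.1]{BaGL} states that
\[
\Ent_V(u^2)\le\Ent_V\big((u-\E_Pu)^2\big)+2\Var_Vu .
\]
Together with Step 4, this yields
\[
\Ent_V(u^2)\le\Big(C+\frac{C\Lambda+2}\gamma\Big)\cE(u)\le e^{C\Lambda}\cE(u).
\]
Let $Q=fP$ be any distribution. By convexity, one single-site update lowers $\KL(Q\|P)$ by at least
\[
\frac1n\sum_v\Ent_{\{v\}}f\ge\frac1n\cE\big(\sqrt f\big)\ge\frac{e^{-C\Lambda}}n\KL(Q\|P).
\]
The initial relative entropy is at most $n\log(1/a)$. Pinsker's inequality gives the stated mixing time. \hfill$\blacksquare$

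\end{document}
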